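\documentclass[letter, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vect}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\Lip}{\mathsf{L}}
\newcommand{\boxend}{\hfill\ensuremath{\Box}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newenvironment{pf}[1]{\par\medskip\noindent\emph{Proof of #1:}}{\hfill$\blacksquare$\par}

\title{\LARGE \bf FedScalar Revisited: A Short Convergence Proof for\\ Federated Learning with Scalar Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning~(FL) over a narrow uplink, the \emph{FedScalar} algorithm of Rostami and Kia lets an agent report its local training through one random projection and a seed. We give a short, self-contained proof of its $O(d/\sqrt{K})$ guarantee for smooth non-convex losses, where $d$ is the model dimension and $K$ the number of rounds. The proof picks one of the stochastic gradients of a round at random and treats the whole round as a single step along its projection. This removes both auxiliary lemmas of the original analysis and all of its sums over agents and local steps. The resulting bound is less than half of the original one. Like the original proof, ours uses the smoothness of each local loss. An example shows that the guarantee is false if only the average loss is assumed smooth.
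\end{abstract}

\section{Introduction}

Federated Learning (FL)~\cite{mcmahan} trains one model on data that stay with their owners. A server and $N$ agents, where agent $n$ holds a differentiable loss $f_n:\real^d\to\real$, seek to solve
\begin{equation}\label{eq:problem}
\min_{\vect{x}\in\real^d} f(\vect{x}):=\frac1N\sum\nolimits_{n=1}^N f_n(\vect{x}).
\end{equation}
In each round, every agent takes $S$ steps of stochastic gradient descent~(SGD) from the server's model and reports how far it has moved.

A full report costs $d$ numbers. The \texttt{FedScalar} algorithm of Rostami and Kia~\cite{fedscalar} sends only the inner product of the displacement with a Gaussian vector, together with the seed of that vector. Their main result~\cite[Theorem~2.1]{fedscalar} concerns $\Lip$-smooth losses and unbiased stochastic gradients with second moment at most $G^2$. It states that $K$ rounds with stepsize $\alpha=1/\sqrt K$ give
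\begin{align}\label{eq:original}
\frac1K\sum_{k=0}^{K-1}\EX\|\nabla f(\vect{x}_k)\|^2
&\le \frac{2(f(\vect{x}_0)-f^\star)}{S\sqrt K}+\frac{\Lip^2S^2G^2}{K}\nonumber\\
&\quad+\frac{\Lip(d+4)SG^2}{\sqrt K},
\end{align}
where $f^\star$ is the optimal value of~\eqref{eq:problem}.

\begin{table}[t]
\centering
\caption{{\small Ingredients of the two proofs of~\eqref{eq:original}.}}
\label{tab:compare}
\scriptsize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{1.4cm}p{3.2cm}p{2.5cm}}
\hline
 & \textbf{Proof in~\cite{fedscalar}} & \textbf{This paper}\\
\hline
Projection & Two lemmas, one quoted from~\cite{nesterov} without proof & One two-line computation\\
Local drift & Lemma A.1: Young's inequality, Jensen's inequality twice, mean-square drift & Triangle and Cauchy--Schwarz inequalities\\
Update size & Lemma A.2: second moment of a sum of $S$ gradients & Second moment of one gradient\\
Summation & Four nested indices & Rounds only\\
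\hline
\end{tabular}
\end{table}

Earlier proofs of bounds of this kind can be sorted into three groups. The first, \emph{virtual averaging}, follows the mean of the local iterates and controls the mean-square distance of each agent from it~\cite{stich,yu}. Theorem~1 of~\cite{yu} already has the three-term form of~\eqref{eq:original}, without compression and for $\alpha\le1/\Lip$. The second, \emph{inexact gradient analysis}, regards a round as one biased gradient step~\cite{huo,scaffold}, a view that goes back to work on incremental gradient methods~\cite{bertsekas}. The third, \emph{unbiased compression}, adds the variance of a compressor to such an analysis, as is done for \texttt{FedPAQ}~\cite{fedpaq} and \texttt{FedCOM}~\cite{fedcom} with identically distributed data. The results of~\cite{huo,scaffold,fedpaq,fedcom} do not need bounded gradients, but they restrict the stepsize. Apart from~\cite{fedscalar}, the closest work is that of Song, Wang, Yu and Zhang~\cite{song}, who combine local steps with a linear sketch. Their algorithm uses exact gradients and a sketch common to all agents. We recall from their non-convex analysis the idea of using bounded gradients to estimate the drift to first order, and we use it below. The only earlier proof of~\eqref{eq:original} itself that we know is the one in~\cite{fedscalar}.

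In this paper, we prove~\eqref{eq:original} by reducing a round to a single stochastic gradient. Because the projection is linear, the server moves along the average of $NS$ projected gradients. Because the quadratic upper bound on $f$ is convex, it suffices to analyze one of them, chosen at random. What remains is the usual descent argument for SGD~\cite{ghadimi}, with a gradient evaluated at a nearby point. The inequalities we use are all standard; our contribution is the reduction, whose savings are listed in Table~\ref{tab:compare}. The shorter argument also removes the middle term of~\eqref{eq:original} and halves the other two.

\emph{Notation and standing assumptions}: We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The initial point $\vect{x}_0$ is deterministic, and $f^\star=\inf f$ is finite.

\begin{assump}[$\Lip$-smoothness of the losses]\label{as:smooth}
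For all $n$ and all $\vect{x},\vect{y}\in\real^d$, we have $\|\nabla f_n(\vect{x})-\nabla f_n(\vect{y})\|\le\Lip\|\vect{x}-\vect{y}\|$.\boxend
\end{assump}

In~\cite{fedscalar} this inequality is displayed only for $f$, but the proof of Lemma~A.1 there applies it to every $f_n$. Section~\ref{sec:local} shows that the hypothesis has to be read in this way, since otherwise~\eqref{eq:original} is false.

Assumption~\ref{as:smooth} makes $f$ $\Lip$-smooth as well. Integrating $\langle\nabla f(\vect{x}+t\vect{u})-\nabla f(\vect{x}),\vect{u}\rangle\le\Lip t\|\vect{u}\|^2$ over $t\in[0,1]$ gives
\begin{equation}\label{eq:descent}
f(\vect{x}+\vect{u})\le f(\vect{x})+\langle\nabla f(\vect{x}),\vect{u}\rangle+\tfrac{\Lip}{2}\|\vect{u}\|^2 .
\end{equation}

\begin{algorithm}[t]
\caption{\textsc{FedScalar}~\cite{fedscalar}}
\label{alg}
{\small
\begin{algorithmic}[1]
\For{$k=0,\dots,K-1$}
  \For{every agent $n=1,\dots,N$}
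    \State $\vect{\psi}^n_{k,0}=\vect{x}_k$
    \State $\vect{\psi}^n_{k,s+1}=\vect{\psi}^n_{k,s}-\alpha h_n(\vect{\psi}^n_{k,s})$, \ $0\le s<S$
    \State draw $\vect{v}_{k,n}\sim\mathcal N(\vect{0},\vect{I}_d)$ from a fresh seed
    \State upload the seed and $r^k_n=\langle\vect{\psi}^n_{k,S}-\vect{x}_k,\vect{v}_{k,n}\rangle$
  \EndFor
  \State server sets $\vect{x}_{k+1}=\vect{x}_k+\frac1N\sum_{n=1}^N r^k_n\vect{v}_{k,n}$
\EndFor
\end{algorithmic}}
\end{algorithm}

\section{Convergence with Scalar Communication}

Algorithm~\ref{alg} restates \texttt{FedScalar}, with $h_n$ denoting a stochastic gradient of $f_n$. As in~\cite{fedscalar}, the direction $\vect{v}_{k,n}$ is independent of the earlier rounds and of the local training in round $k$. Substituting lines~4 and~6 into line~8 gives
\begin{equation}\label{eq:average}
\vect{x}_{k+1}=\vect{x}_k-\alpha S\,\EX_{n,s}\big[\langle h_n(\vect{\psi}^n_{k,s}),\vect{v}_{k,n}\rangle\vect{v}_{k,n}\big],
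\end{equation}
where $\EX_{n,s}$ is the uniform average over the $NS$ pairs $(n,s)$ with $1\le n\le N$ and $0\le s<S$. The proof examines only the vector in brackets. We need its first two moments, which are well known (see, e.g.,~\cite{lqr}).

\begin{lem}[Moments of a Gaussian projection]\label{lem:moments}
If $\vect{v}\sim\mathcal N(\vect{0},\vect{I}_d)$ and $\vect{a}\in\real^d$ is fixed, then
\begin{equation*}
\EX[\langle\vect{a},\vect{v}\rangle\vect{v}]=\vect{a},\qquad
\EX\|\langle\vect{a},\vect{v}\rangle\vect{v}\|^2=(d+2)\|\vect{a}\|^2 .
\end{equation*}
\end{lem}

The two assumptions on $h_n$ are those of~\cite{fedscalar}. Each evaluation of $h_n$ uses a fresh sample, so they hold conditionally on everything computed before that evaluation.

\begin{assump}[Unbiasedness]\label{as:unbiased}
For all $n$ and $\vect{x}$, we have $\EX[h_n(\vect{x})]=\nabla f_n(\vect{x})$.\boxend
\end{assump}

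\begin{assump}[Bounded second moment]\label{as:bounded}
For all $n$ and $\vect{x}$, we have $\EX\|h_n(\vect{x})\|^2\le G^2$.\boxend
\end{assump}

By Jensen's inequality, these imply
\begin{equation}\label{eq:first}
\|\nabla f_n(\vect{x})\|\le\EX\|h_n(\vect{x})\|\le G .
\end{equation}

\begin{thm}[Non-convex guarantee for Algorithm~\ref{alg}]\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:bounded}, for every $\alpha>0$ and all positive integers $K$ and $S$,
\begin{align}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\EX\|\nabla f(\vect{x}_k)\|^2
&\le\frac{f(\vect{x}_0)-f^\star}{\alpha SK}\nonumber\\
&\quad+\frac{\Lip(d+4)\alpha SG^2}{2}.
\end{align}
In particular, \eqref{eq:original} holds for $\alpha=1/\sqrt K$.\boxend
\end{thm}

All proofs are in the appendix. For $\alpha=1/\sqrt K$, the two terms of~\eqref{eq:main} are exactly half of the first and third terms of~\eqref{eq:original}. In the factor $d+4$, the projection contributes $d+2$ and the drift of the local iterates contributes $2$. The proof also covers the Rademacher directions proposed in~\cite{fedscalar}. These satisfy $\EX[\vect{v}\vect{v}^\top]=\vect{I}_d$ and $\|\vect{v}\|^2=d$, so Lemma~\ref{lem:moments} holds with $d$ in place of $d+2$, and~\eqref{eq:main} holds with $d+2$ in place of $d+4$.

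\subsection{Local Smoothness}\label{sec:local}

The smoothness of the individual losses enters the proof once, in comparing $\nabla f_n(\vect{\psi}^n_{k,s})$ with $\nabla f_n(\vect{x}_k)$. If $S=1$ the two points coincide, and if $N=1$ then $f_1=f$. In these cases Theorem~\ref{thm:main}, and hence~\eqref{eq:original}, needs only the $\Lip$-smoothness of $f$. In every other case that weaker hypothesis is insufficient.

\begin{prop}[Smoothness of $f$ alone does not suffice]\label{prop:local}
Let $N\ge2$, $S\ge2$ and $d\ge1$. For every sufficiently large $K$, there is a problem with $f$ $1$-smooth and with Assumptions~\ref{as:unbiased} and~\ref{as:bounded} satisfied, on which Algorithm~\ref{alg} with $\alpha=1/\sqrt K$ violates~\eqref{eq:original} for $\Lip=1$.\boxend
\end{prop}

\section{Numerical Example}

We illustrate Proposition~\ref{prop:local} on an instance that can be checked by hand. Take $d=1$, $N=S=2$, $K=40{,}000$, $\alpha=0.005$ and $x_0=0$, and use the exact gradients of
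\begin{equation*}
f_1(x)=\frac{\sin(100\pi x)}{50\pi},\qquad f_2(x)=2\sin x-f_1(x).
\end{equation*}
Then $f(x)=\sin x$ is $1$-smooth, $f^\star=-1$, and $G=4$ is admissible. Agent~1 moves from $0$ to $-0.01$ and back, and agent~2 does not move. Both upload zero, so the server stays at $0$, where $f'=1$. The left side of~\eqref{eq:original} is therefore $1$, while the right side with $\Lip=1$ is $0.005+0.0016+0.8<1$. This is consistent with Theorem~\ref{thm:main}, because Assumption~\ref{as:smooth} requires $\Lip\ge200\pi$ here.

\section{Conclusions}

We showed that a round of \texttt{FedScalar} can be analyzed as one SGD step along a randomly chosen projected gradient. One line bounds the second moment of that vector and one line bounds its bias. Together they give the theorem of Rostami and Kia with less than half of the original right side. We also showed that the smoothness of the local losses, used in both proofs, can be replaced by smoothness of their average only when $N=1$ or $S=1$.

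\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The first two proofs below establish the convergence guarantee and rely on no cited result. The third is independent of them.

\begin{pf}{Lemma~\ref{lem:moments}}
By scaling and rotation invariance, we may take $\vect{a}$ to be the first basis vector $\vect{e}_1$. Then $\EX[v_1\vect{v}]=\vect{e}_1$ and $\EX[v_1^2\|\vect{v}\|^2]=\EX[v_1^4]+(d-1)=d+2$.
\end{pf}

\begin{pf}{Theorem~\ref{thm:main}}
Fix $k$, and put $\eta=\alpha S$ and $\vect{g}=\nabla f(\vect{x}_k)$. Draw a pair $(n,s)$ uniformly, independently of the algorithm. Let $\vect{\psi}=\vect{\psi}^n_{k,s}$, let $\vect{h}$ be the stochastic gradient that agent $n$ used at step $s$, and let $\vect{z}=\langle\vect{h},\vect{v}_{k,n}\rangle\vect{v}_{k,n}$. Write $\EX_k$ for the expectation over $(n,s)$ and round $k$, given the earlier rounds.

By~\eqref{eq:average}, $\vect{x}_{k+1}=\vect{x}_k-\eta\EX_{n,s}\vect{z}$. Hence~\eqref{eq:descent} and Jensen's inequality give
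\begin{equation}\label{eq:step}
\EX_k f(\vect{x}_{k+1})\le f(\vect{x}_k)-\eta\langle\vect{g},\EX_k\vect{z}\rangle+\tfrac{\Lip\eta^2}{2}\EX_k\|\vect{z}\|^2 .
\end{equation}
Given $(n,s)$ and $\vect{h}$, the vector $\vect{v}_{k,n}$ is standard Gaussian. So Lemma~\ref{lem:moments} and Assumptions~\ref{as:unbiased} and~\ref{as:bounded} yield $\EX_k\vect{z}=\EX_k\vect{h}=\EX_k\nabla f_n(\vect{\psi})$ and
\begin{equation}\label{eq:second}
\EX_k\|\vect{z}\|^2=(d+2)\EX_k\|\vect{h}\|^2\le(d+2)G^2 .
\end{equation}
Since $n$ is uniform, $\vect{g}=\EX_k\nabla f_n(\vect{x}_k)$. The point $\vect{\psi}$ is reached from $\vect{x}_k$ in fewer than $S$ steps, each of expected length at most $\alpha G$ by~\eqref{eq:first}. Therefore Assumption~\ref{as:smooth} gives
\begin{equation}\label{eq:bias}
\|\EX_k\vect{z}-\vect{g}\|\le\Lip\,\EX_k\|\vect{\psi}-\vect{x}_k\|\le\Lip\eta G .
\end{equation}
As $\|\vect{g}\|\le G$ by~\eqref{eq:first}, it follows that $\langle\vect{g},\EX_k\vect{z}\rangle\ge\|\vect{g}\|^2-\Lip\eta G^2$. Inserting this and~\eqref{eq:second} into~\eqref{eq:step}, we obtain
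\begin{equation*}
\eta\|\nabla f(\vect{x}_k)\|^2\le f(\vect{x}_k)-\EX_k f(\vect{x}_{k+1})+\tfrac{d+4}{2}\,\Lip\eta^2G^2 .
\end{equation*}
Take expectations, sum over $0\le k<K$, use $f(\vect{x}_K)\ge f^\star$, and divide by $\eta K$ to get~\eqref{eq:main}.
\end{pf}

\begin{pf}{Proposition~\ref{prop:local}}
All losses will depend only on the first coordinate $x$, the gradients are exact, and $\vect{x}_0=\vect{0}$. Put $p_j=-jN\alpha$ for $0\le j<S$. Let $f_1(0)=0$, and let $f_1'$ be the piecewise linear function, constant outside $[p_{S-1},p_0]$, with
\begin{equation*}
f_1'(p_j)=N\ \ (j\le S-2),\qquad f_1'(p_{S-1})=-(S-1)N .
\end{equation*}
For $n\ge2$ set $f_n(x)=(N\sin x-f_1(x))/(N-1)$. Then $f(x)=\sin x$ is $1$-smooth, $f(0)-f^\star=1$, and Assumptions~\ref{as:unbiased} and~\ref{as:bounded} hold with $G=2NS$ for every $K$.

Started at $0$, agent~1 visits $p_0,\dots,p_{S-1}$ and returns to $0$ in its last step. The other agents have $f_n'(0)=0$ and do not move. Thus every $r_n^k$ vanishes and $\vect{x}_k=\vect{0}$ for all $k$. The left side of~\eqref{eq:original} equals $1$, whereas the right side tends to $0$ as $K\to\infty$.
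\end{pf}

\end{document}
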